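# Borrowing strength in Wasserstein space: Minimax rates for hierarchical samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical sample consists of $n$ points from each of $J$ independent random probability measures. We determine how well these measures and their common law can be estimated in $p$-Wasserstein distance, when the sample space is $[0,1]^d$ with $d>2p$ and the law is supported on an unknown set of covering dimension $s$. For $s\ne2p$ and $J$ at most polynomial in $n$, the minimax Wasserstein over Wasserstein risk is, up to constants,
$$J^{-1/\max(s,2p)}+(nJ)^{-1/(s+d)}+n^{-1/(2p)}(\log n)^{1/(2p)-1/d}.$$
We also find the exact order of the risk for the individual measures, for all $J$, $n$ and $s$. For unrestricted $J$, with $s\ge p$ and $s\neq 2p$, the last term above becomes $(n\min(n,\log J))^{-1/(2p)}$, up to a power of $\log n$. This rests on a smoothing inequality for low-dimensional subsets of arbitrary normed spaces. Finally, there are hyperpriors, depending on $J$ and $n$ but not on $s$, whose posteriors are consistent at every population as $J,n\to\infty$, and attain the displayed rate for all $s>2p$. The estimators are not computationally efficient, and the hyperpriors come from a fixed point argument.

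**Keywords:** Optimal transport, random measures, hierarchical sampling, minimax rates, intrinsic dimension, Bayesian non-parametrics.

## 1. Introduction

Many datasets are collections of samples: the documents of a corpus, the cells of several patients, the classes of a labelled dataset. Each group has its own distribution, and these distributions are drawn from a population. Hierarchical modelling is based on the expectation that a small group can be understood better with the help of the others. This paper measures how much help is available when errors are measured by optimal transport.

Our starting point is the framework of Passeggeri, Shenoy and Ye [PSY26]. They prove that the hierarchical empirical measure converges to the population, and that a hierarchical posterior is consistent under a Kullback–Leibler condition on the latent law. Neither result has a rate. We find the optimal rates for populations of finite intrinsic dimension, without assuming densities, linearity or a parametric form. Throughout, the sample space is $[0,1]^d$ and $d>2p$, the regime in which a single empirical measure converges at the slow rate $n^{-1/d}$. The contributions are described below in the order of the sections.

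### 1.1. Estimating the latent measures

Section 3 constructs a single estimator of the $J$ latent measures that satisfies an oracle inequality at every population. Over populations of dimension $s$, it attains the minimax risk, which has order
$$\min\left\{n^{-1/d},\ (nJ)^{-1/(s+d)}+\tau_n\right\},\qquad \tau_n:=n^{-\frac1{2p}}(\log n)^{\frac1{2p}-\frac1d}.$$
With enough groups, the latent measures are therefore recovered almost at the rate $n^{-1/(2p)}$ of a two-point sample space, whatever the value of $d$.

### 1.2. Estimating the population

Section 4 treats the population law. When $s>2p$ and $J$ is at most polynomial in $n$, our result says that accuracy $\varepsilon$ is attainable if and only if, up to constants,
$$J\gtrsim\varepsilon^{-s},\qquad nJ\gtrsim\varepsilon^{-(s+d)},\qquad n\gtrsim\varepsilon^{-2p}\big(\log(1/\varepsilon)\big)^{1-2p/d}.$$
The curse of dimensionality is paid in the total number of observations, and these may be spread over small groups. The hierarchical empirical measure instead needs $n\gtrsim\varepsilon^{-d}$ in every group.

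With exponentially many groups, a group size of $\varepsilon^{-p}$ suffices, up to logarithms. The law of a random measure is then much easier to learn than its realisations. The main tool is a Fourier smoothing inequality whose constants do not depend on the ambient normed space.

### 1.3. Bayesian analysis

Section 5 shows that an exact hierarchical posterior can satisfy the same oracle inequality for the population, up to an additional term $J^{-1/2}\log J$ in the $p$-th power of the risk. No Kullback–Leibler condition is imposed on the truth. The hyperprior depends on $(J,n)$ and is not explicit.

### Related works and literature

Nguyen [Ngu16] introduced the Wasserstein over Wasserstein (WoW) distance to study borrowing of strength when the population is a Dirichlet process. Bonet et al. [BVK25] use it to represent labelled datasets. Catalano and Lavenant [CL24] show that the empirical law can converge in this distance more slowly than any power of $J$, even when the latent measures are observed. For a weaker distance they obtain the bound $J^{-1/d}+n^{-1/d}$ when $d>2$. We keep the WoW distance and adapt to low-dimensional structure, of the kind studied geometrically by Hamm et al. [HMST23]. Recent work on two-stage sampling, such as [LZC26, PSWG26], estimates the barycentre of the population rather than its law.

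Identifiability and rates for finite mixtures of product measures are studied in [VS19, WN22]; see also the survey [NW26]. The closest results for general populations concern finite sample spaces. For two points, Tian et al. [TKV17] and Vinayak et al. [VKVK19] obtain the rate $1/n+1/\sqrt{n\log J}$ over a wide range of $n$, and we reuse their lower bound argument. Li et al. [LRSS15] learn populations lying in a $k$-dimensional *linear* subspace from groups of size $\tilde O(k^{11}\varepsilon^{-10})$, with an algorithm that is efficient for fixed $k$. We allow nonlinear sets and find the optimal power of $\varepsilon$, but do not address computation.

Several ideas are borrowed. Selection by pairwise tests goes back to Yatracos [Yat85] and Birgé [Bir06]. The division of the risk into an estimation term and a clustering term parallels graphon estimation [GLZ15]. Lemma 4.5 adapts the probabilistic polynomials for Boolean OR of [Tar93, ABFR94] to real inputs. Hoffmann et al. [HRS15] study the existence of adaptive priors for losses that do not match the likelihood geometry.

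### Organisation of the paper

Section 2 fixes the model and recalls two empirical bounds. Sections 3, 4 and 5 state the results for the latent measures, the population and the posterior. Section 6 lists what remains open. The proofs are in the Appendix.

## 2. Hierarchical sampling

Fix $p\ge1$ and an integer $d>2p$, and let $\mathcal X=[0,1]^d$. Write $W_p$ for the Wasserstein distance on $\mathcal P(\mathcal X)$. The WoW distance $\mathbb W_p$ is the $p$-Wasserstein distance on $\mathcal P(\mathcal P(\mathcal X))$ with ground metric $W_p$. For $J\ge2$ and $n\ge3$, the model is
$$\mu_1,\dots,\mu_J\overset{\text{i.i.d.}}{\sim}\mathbb Q\quad\text{(latent)},\qquad X_{j,1},\dots,X_{j,n}\mid\mu_j\overset{\text{i.i.d.}}{\sim}\mu_j\quad\text{(observed)},$$
with independent groups. Constants $c,C>0$ may depend on $d$ and $p$, and on the parameters $s,A,B$ of a statement in which these occur. They never depend on $J$, $n$ or $\mathbb Q$.

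**Definition 2.1** (Intrinsic dimension). For $s>0$ and $A\ge1$, let $\mathcal D_s(A)$ be the set of laws $\mathbb Q$ whose support can be covered by at most $A\varepsilon^{-s}$ balls of $W_p$-radius $\varepsilon$, for every $\varepsilon\in(0,1]$.

For a suitable $A$, this class contains any law carried by a Lipschitz image of $[0,1]^s$. Examples are random deformations of an unknown template, and conditional distributions given an unobserved context, provided the dependence on the $s$ parameters is Lipschitz.

**Definition 2.2** (Minimax risks). With infima over all possibly randomised estimators, let
$$R^{\rm lat}_{J,n}=\inf_{\nu_1,\dots,\nu_J}\ \sup_{\mathbb Q\in\mathcal D_s(A)}\Big(\frac1J\sum_{j}\mathbb E\,W_p^p(\nu_j,\mu_j)\Big)^{1/p},\qquad R^{\rm pop}_{J,n}=\inf_{\mathbb P}\ \sup_{\mathbb Q\in\mathcal D_s(A)}\big(\mathbb E\,\mathbb W_p^p(\mathbb P,\mathbb Q)\big)^{1/p}.$$

For $p=2$, these are risks in the two $L^2$ metrics of [PSY26, Section 3].

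The hierarchical empirical measure gives mass $1/J$ to the empirical measure of each group. A measure with $n$ atoms is at $W_p$-distance at least $c(bn)^{-1/d}$ from any measure with density at most $b$. Its worst-case risk is thus at least $cn^{-1/d}$, however large $J$ is.

### 2.1. Two empirical bounds

Let $\mathcal Q_l$ be the partition of $\mathcal X$ into dyadic cubes of side $2^{-l}$. Put $l_*=\lceil\log_2(nJ)\rceil$, and let $\mathcal X_*$ be the set of centres of the cubes of $\mathcal Q_{l_*}$. For $\mu,\nu\in\mathcal P(\mathcal X_*)$, the dyadic transport inequality [FG15, Lemma 5] gives, with $C_0=C_0(d,p)$,
$$W_p^p(\mu,\nu)\le\|\mu-\nu\|_{\mathcal G}:=C_0\sum_{l=1}^{l_*}2^{-lp}\sum_{Q\in\mathcal Q_l}|\mu(Q)-\nu(Q)|=\max_{g\in\mathcal G}\int g\,d(\mu-\nu).\tag{2.1}$$
Here $\mathcal G$ consists of the functions $g=C_0\sum_l2^{-lp}g_l$, where $|g_l|\le1$ and $g_l$ is constant on each cube of $\mathcal Q_l$.

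Let $\hat\nu$ be the empirical measure of $N$ independent points of $\mathcal X_*$ whose laws have average $\bar\nu$. Then $\operatorname{Var}\hat\nu(Q)\le\bar\nu(Q)/N$. As observed in [PSY26, Section 5.3], such a variance bound is all that the usual argument needs:
$$\mathbb E\|\hat\nu-\bar\nu\|_{\mathcal G}\le C\sum_{l\ge1}2^{-lp}\min\big(1,\sqrt{2^{ld}/N}\big)\le CN^{-p/d}.\tag{2.2}$$

At the upper level, put $\tilde{\mathbb Q}_J=J^{-1}\sum_j\delta_{\mu_j}$ and $S_J(\mathbb Q)=\mathbb E\,\mathbb W_p^p(\tilde{\mathbb Q}_J,\mathbb Q)$. This tends to zero for every $\mathbb Q$. For $\mathbb Q\in\mathcal D_s(A)$, the version of (2.1) for nested partitions of a metric space ([WB19, Proposition 1]; see also [BLG14]) gives
$$S_J(\mathbb Q)\le C\inf_{m\ge1}\Big(2^{-mp}+J^{-1/2}\sum_{l\le m}2^{l(s/2-p)}\Big)\le CJ^{-p/\max(s,2p)}\qquad(s\ne2p).\tag{2.3}$$

## 3. Estimating the latent measures

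Define the quantisation error
$$e_K(\mathbb Q)=\inf_{c_1,\dots,c_K\in\mathcal P(\mathcal X)}\int\min_kW_p^p(\mu,c_k)\,\mathbb Q(d\mu),$$
and put
$$\mathfrak b(\mathbb Q)=\min\left\{n^{-p/d},\ \inf_{K\ge1}\left[e_K(\mathbb Q)+\Big(\frac K{nJ}\Big)^{p/d}+\frac{(\log K)^{1/2-p/d}}{\sqrt n}\right]\right\}.$$
The three terms in brackets are the costs of replacing the population by $K$ prototypes, learning the prototypes, and assigning each group to one.

**Theorem 3.1** (Oracle inequality). *There are estimators $\mu_1^\star,\dots,\mu_J^\star$ such that, for every $\mathbb Q\in\mathcal P(\mathcal P(\mathcal X))$ and with $\mathbb Q^\star=J^{-1}\sum_j\delta_{\mu_j^\star}$,*
$$\frac1J\sum_j\mathbb E\,W_p^p(\mu_j^\star,\mu_j)\le C\,\mathfrak b(\mathbb Q),\qquad \mathbb E\,\mathbb W_p^p(\mathbb Q^\star,\mathbb Q)\le C\big(S_J(\mathbb Q)+\mathfrak b(\mathbb Q)\big).$$
*Moreover, for every $u>0$, with probability at least $1-5e^{-u}$,*
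$$\mathbb W_p^p(\mathbb Q^\star,\mathbb Q)\le C\big(S_J(\mathbb Q)+\mathfrak b(\mathbb Q)+\sqrt{u/J}\big).\tag{3.1}$$

Wasserstein distances to an $n$-point empirical measure carry a bias that can be of order $n^{-1/d}$, so we compare candidates through linear statistics. For vectors $\boldsymbol\nu,\boldsymbol\lambda\in\mathcal P(\mathcal X_*)^J$ and $\boldsymbol g\in\mathcal G^J$, write
$$\ell(\boldsymbol\nu,\boldsymbol\lambda)=\frac1J\sum_jW_p^p(\nu_j,\lambda_j),\qquad\langle\boldsymbol\nu,\boldsymbol g\rangle=\frac1J\sum_j\int g_j\,d\nu_j.$$

**Lemma 3.2** (Robust tests). *For each pair $\boldsymbol\nu,\boldsymbol\nu'$ there is $\boldsymbol g\in\mathcal G^J$ such that, for all $\boldsymbol\lambda,\boldsymbol\lambda'\in\mathcal P(\mathcal X_*)^J$,*
$$3^{1-p}\ell(\boldsymbol\nu,\boldsymbol\nu')\le\ell(\boldsymbol\nu,\boldsymbol\lambda)+\langle\boldsymbol\lambda-\boldsymbol\lambda',\boldsymbol g\rangle+\ell(\boldsymbol\lambda',\boldsymbol\nu').\tag{3.2}$$

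The test lies in the small class $\mathcal G$, while approximation errors are charged in $W_p^p$ itself. This is what gives the sharp logarithm for every $p$.

Given a finite list $\mathcal C\subset\mathcal P(\mathcal X_*)^J$, let $\mathcal F$ contain one such test for each ordered pair of distinct elements. Put $|\cdot|_{\mathcal F}=\max_{\boldsymbol g\in\mathcal F}|\langle\cdot,\boldsymbol g\rangle|$, which is zero if $\mathcal F$ is empty. Given a vector $\hat{\boldsymbol\mu}$ of empirical measures, we *select* from $\mathcal C$ by minimising
$$\ell(\boldsymbol\nu,\boldsymbol\lambda)+|\boldsymbol\lambda-\hat{\boldsymbol\mu}|_{\mathcal F}\qquad\text{over }\boldsymbol\nu\in\mathcal C,\ \boldsymbol\lambda\in\mathcal P(\mathcal X_*)^J.\tag{3.3}$$

**Lemma 3.3** (Selection). *Fix $\boldsymbol\mu\in\mathcal P(\mathcal X_*)^J$ and a list with $|\mathcal C|\le e^{JH}$. Form $\hat{\boldsymbol\mu}$ from $n'$ independent draws from each $\mu_j$, and put $\xi=|\hat{\boldsymbol\mu}-\boldsymbol\mu|_{\mathcal F}$. The selected vector $\boldsymbol\nu^\star$ satisfies*
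$$\ell(\boldsymbol\nu^\star,\boldsymbol\mu)\le C\Big(\min_{\boldsymbol\nu\in\mathcal C}\ell(\boldsymbol\nu,\boldsymbol\mu)+\xi\Big),\qquad\mathbb E\,\xi\le C\,\frac{\min(H^{1/2},H^{1/2-p/d})}{\sqrt{n'}}.$$

**The estimator.** Round every observation to the centre of its cube in $\mathcal Q_{l_*}$. From each group take three disjoint batches of size $n'=\lfloor n/3\rfloor$.

1. For $K\le J$ and a labelling $z\in\{1,\dots,K\}^J$, let $\nu^z_j$ be the empirical measure of the pooled first batches of all groups with label $z_j$.
2. For each $K$, use the second batches to select among the $K^J$ vectors $\boldsymbol\nu^z$.
3. Use the third batches to select among these $J$ vectors and the vector of unpooled first-batch empirical measures. The result is $\boldsymbol\mu^\star$.

The proofs are in Appendix A. Matching lower bounds, proved in Appendix B, give the following result.

**Theorem 3.4** (Minimax rate for the latent measures). *For $d>2p$, $s>0$, $A\ge1$, and all $J\ge2$ and $n\ge3$,*
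$$R^{\rm lat}_{J,n}\asymp\min\left\{n^{-1/d},\ (nJ)^{-1/(s+d)}+\tau_n\right\}.$$
*The estimator $\boldsymbol\mu^\star$ attains this rate without knowledge of $s$ or $A$.*

## 4. Estimating the population

### 4.1. Minimax rates

Write $r_{J,n}=J^{-1/\max(s,2p)}+(nJ)^{-1/(s+d)}$.

**Theorem 4.1** (Polynomially many groups). *Let $d>2p$, $s>0$ with $s\ne2p$, $A\ge1$ and $B>0$. Whenever $J\le n^B$,*
$$R^{\rm pop}_{J,n}\asymp r_{J,n}+\tau_n,$$
*and $\mathbb Q^\star$ attains this rate.*

The logarithm in $\tau_n$ is unavoidable even though no individual group needs to be estimated. The lower bound uses a linear code and one of its cosets, which give distant populations with nearly indistinguishable samples.

**Theorem 4.2** (Arbitrarily many groups). *Let $d>2p$, $s\ge p$ with $s\ne2p$, and $A\ge1$. For all $J\ge2$ and $n\ge3$, with $L=\min(n,\log J)$,*
$$c\left(r_{J,n}+(nL)^{-\frac1{2p}}\right)\le R^{\rm pop}_{J,n}\le C\left(r_{J,n}+(\log n)^C(nL)^{-\frac1{2p}}\right).$$
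*The upper bound also holds for $0<s<p$, and is attained by an estimator that does not depend on $s$ or $A$.*

By Theorem 3.4, this upper bound cannot come from accurate recovery of the individual measures. Instead, Appendix C estimates the characteristic functional of $\mathbb Q$ at frequencies up to order $\sqrt{nL}$, and inverts it with the inequality below.

### 4.2. A smoothing inequality on thin sets

**Definition 4.3** (Thin set). A subset of a normed space is *$D$-thin*, for $D\ge1$, if for every $\delta\in(0,1]$ it can be covered by at most $(2/\delta)^D$ sets of diameter at most $\delta$.

Let $E$ be a real vector space with norm $\|x\|=\max_{g\in\mathcal B}g(x)$, where $\mathcal B$ is a convex symmetric set of linear functionals. Every norm has this form.

**Theorem 4.4** (Smoothing inequality). *There is a universal constant $C_\star$ with the following property. Let $\mathbb P,\mathbb P'$ be Borel probability measures on a $D$-thin subset of the unit ball of $E$. For $0<\varepsilon\le1/4$, put $\Lambda=(D+\log(1/\varepsilon))^{C_\star}$. Then*
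$$W_1(\mathbb P,\mathbb P')\le C_\star\varepsilon+e^{\Lambda}\sup_{g\in(\Lambda/\varepsilon)\mathcal B}\left|\int e^{\mathrm ig(x)}\,(\mathbb P-\mathbb P')(dx)\right|.$$

As on the real line, resolution $\varepsilon$ needs frequencies of order $1/\varepsilon$, up to logarithms. Unlike Hilbert space, a general normed space does not admit linear dimension reduction. We use the following nonlinear substitute. The *weight* of a polynomial is the sum of the absolute values of its coefficients.

**Lemma 4.5** (Detecting a large coordinate). *Let $M\ge8$, and let $Y\subset[0,1]^M$ be $D$-thin in the supremum norm. There is a polynomial $\Phi$ whose degree and log-weight are at most $(D+\log M)^C$, with $C$ universal, such that for all $y\in Y$:*

- *$0\le\Phi(y)\le1$;*
- *$\Phi(y)\ge1-1/M$ if $\max_iy_i\le1/3$;*
- *$\Phi(y)\le1/M$ if $\max_iy_i\ge3/4$.*

Thinness is essential: on the whole cube, such a polynomial has degree at least $c\sqrt M$ [NS94]. Theorem 4.4 also gives an identifiability bound with no assumption on the sample space.

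**Corollary 4.6** (Identifiability from $n$ observations). *Let $\mathbb P,\mathbb P'$ be Borel laws on a set of probability measures, over any measurable space, that is $D$-thin in the total variation norm. Suppose that $\int\mu^{\otimes n}\,d\mathbb P=\int\mu^{\otimes n}\,d\mathbb P'$. Then their $1$-Wasserstein distance with total variation cost is at most $C(D+\log n)^{C_\star}/n$, with $C$ universal.*

The power of $n$ is optimal already on a two-point sample space, by Appendix B.4.

## 5. Bayesian analysis

Let $\mathcal H$ be a finitely supported hyperprior on laws of measures with everywhere positive densities. Bayes' formula then defines the posterior $\mathcal H(\cdot\mid X)$ for every data array, including data generated by singular measures.

**Theorem 5.1** (Hierarchical posterior contraction). *For each $J\ge2$ and $n\ge3$ there is such a hyperprior, depending only on $(J,n,d,p)$, for which every $\mathbb Q\in\mathcal P(\mathcal P(\mathcal X))$ satisfies*
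$$\mathbb E\int\mathbb W_p^p(\mathbb P,\mathbb Q)\,\mathcal H(d\mathbb P\mid X)\le C\left(S_J(\mathbb Q)+\mathfrak b(\mathbb Q)+\frac{\log J}{\sqrt J}\right).$$
*In particular, these posteriors are consistent at every $\mathbb Q$ as $J,n\to\infty$. For $J\le n^B$, they attain the minimax rate of Theorem 4.1 simultaneously for all $s>2p$.*

The proof in Appendix D mixes priors for different levels of accuracy, each of which is least favourable for the resulting posterior. The hierarchical consistency theorem of [PSY26] restricts the truth for a given prior. Theorem 5.1 instead chooses the prior and leaves the truth unrestricted.

## 6. Discussion

For $d>2p$, the three terms of Theorem 4.1 correspond to three resources. The number of groups limits how much of the population is seen. The total sample size limits how well its support is learnt. The group size limits how well a group is located on that support, and only this last constraint is essentially free of dimension.

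Several questions remain. We have not determined the power of $\log n$ in Theorem 4.2, the population rate for $s<p$ with superpolynomially many groups, or the logarithmic factor at $s=2p$. Our estimator enumerates labellings, and we do not know whether its rate is attainable in polynomial time. We also do not know whether an explicit prior, such as a nested Dirichlet process, satisfies Theorem 5.1.

## References

- [ABFR94] J. Aspnes, R. Beigel, M. Furst, S. Rudich. The expressive power of voting polynomials. *Combinatorica* 14, 1994.
- [Bir06] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42, 2006.
- [BLG14] E. Boissard, T. Le Gouic. On the mean speed of convergence of empirical and occupation measures in Wasserstein distance. *Ann. Inst. H. Poincaré Probab. Statist.* 50, 2014.
- [BVK25] C. Bonet, C. Vauthier, A. Korba. Flowing datasets with Wasserstein over Wasserstein gradient flows. *ICML*, 2025.
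- [CL24] M. Catalano, H. Lavenant. Hierarchical integral probability metrics: a distance on random probability measures with low sample complexity. arXiv:2402.00423.
- [FG15] N. Fournier, A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162, 2015.
- [GLZ15] C. Gao, Y. Lu, H. Zhou. Rate-optimal graphon estimation. *Ann. Statist.* 43, 2015.
- [HMST23] K. Hamm, C. Moosmüller, B. Schmitzer, M. Thorpe. Manifold learning in Wasserstein space. arXiv:2311.08549.
- [HRS15] M. Hoffmann, J. Rousseau, J. Schmidt-Hieber. On adaptive posterior concentration rates. *Ann. Statist.* 43, 2015.
- [LRSS15] J. Li, Y. Rabani, L. Schulman, C. Swamy. Learning arbitrary statistical mixtures of discrete distributions. *STOC*, 2015. arXiv:1504.02526.
- [LZC26] P. Li, C. Zhu, X. Chen. Smoothed estimation of Wasserstein barycenters. arXiv:2605.03300.
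- [Ngu16] X. Nguyen. Borrowing strength in hierarchical Bayes: posterior concentration of the Dirichlet base measure. *Bernoulli* 22, 2016.
- [NS94] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4, 1994.
- [NW26] X. Nguyen, Y. Wei. Optimal transport based theory for latent structured models. arXiv:2601.11465.
- [PSWG26] J. Peng, F. Stijven, L. Wang, P. Gilbert. Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling. arXiv:2606.10096.
- [PSY26] R. Passeggeri, R. M. Shenoy, P. Ye. Wasserstein random variables: Statistical analysis for optimal transport. arXiv:2605.21365.
- [Tar93] J. Tarui. Probabilistic polynomials, AC⁰ functions and the polynomial-time hierarchy. *Theoret. Comput. Sci.* 113, 1993.
- [TKV17] K. Tian, W. Kong, G. Valiant. Learning populations of parameters. *NeurIPS*, 2017. arXiv:1709.02707.
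- [Tsy09] A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.
- [VKVK19] R. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019. arXiv:1902.04553.
- [VS19] R. Vandermeulen, C. Scott. An operator theoretic approach to nonparametric mixture models. *Ann. Statist.* 47, 2019.
- [VW96] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.
- [WB19] J. Weed, F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli* 25, 2019.
- [WN22] Y. Wei, X. Nguyen. Convergence of de Finetti's mixing measure in latent structure models for observed exchangeable sequences. *Ann. Statist.* 50, 2022.
- [Yat85] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13, 1985.

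## Appendix A. The pooled estimator (Section 3)

### A.1. Proof of Lemma 3.2 (Robust tests)

The right side of (3.2) is continuous, convex in $(\boldsymbol\lambda,\boldsymbol\lambda')$ and affine in $\boldsymbol g$. Both arguments range over compact convex subsets of Euclidean spaces. By (2.1) and the triangle inequality, its maximum over $\boldsymbol g$ is at least
$$\ell(\boldsymbol\nu,\boldsymbol\lambda)+\ell(\boldsymbol\lambda,\boldsymbol\lambda')+\ell(\boldsymbol\lambda',\boldsymbol\nu')\ge3^{1-p}\ell(\boldsymbol\nu,\boldsymbol\nu').$$
The minimax theorem gives one $\boldsymbol g$ that works for all $(\boldsymbol\lambda,\boldsymbol\lambda')$. ∎

### A.2. Proof of Lemma 3.3 (Selection)

Let $(\boldsymbol\nu^\star,\boldsymbol\lambda^\star)$ minimise (3.3), and let $\boldsymbol\nu^\circ$ minimise $\ell(\cdot,\boldsymbol\mu)$ over $\mathcal C$. Comparison with the pair $(\boldsymbol\nu^\circ,\boldsymbol\mu)$ gives
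$$\ell(\boldsymbol\nu^\star,\boldsymbol\lambda^\star)+|\boldsymbol\lambda^\star-\hat{\boldsymbol\mu}|_{\mathcal F}\le\ell(\boldsymbol\nu^\circ,\boldsymbol\mu)+\xi.$$
If $\boldsymbol\nu^\star\ne\boldsymbol\nu^\circ$, apply (3.2) to these two vectors with $(\boldsymbol\lambda,\boldsymbol\lambda')=(\boldsymbol\lambda^\star,\boldsymbol\mu)$. This yields
$$3^{1-p}\ell(\boldsymbol\nu^\star,\boldsymbol\nu^\circ)\le2\big(\ell(\boldsymbol\nu^\circ,\boldsymbol\mu)+\xi\big),$$
and the first claim follows from the triangle inequality.

For the second claim we may assume $|\mathcal C|\ge2$. Write each test as $\boldsymbol g=C_0\sum_l2^{-lp}\boldsymbol g_l$, and let $\xi_l=\max_{\boldsymbol g\in\mathcal F}|\langle\hat{\boldsymbol\mu}-\boldsymbol\mu,\boldsymbol g_l\rangle|$. This is a maximum of at most $e^{2JH}$ averages of $n'J$ independent, centred, bounded variables. Hoeffding's inequality gives $\mathbb E\xi_l\le C\sqrt{H/n'}$. Also,
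$$\mathbb E\xi_l\le\frac1J\sum_j\sum_{Q\in\mathcal Q_l}\mathbb E|\hat\mu_j(Q)-\mu_j(Q)|\le\sqrt{2^{ld}/n'}.$$
Hence
$$\mathbb E\xi\le\frac C{\sqrt{n'}}\sum_{l\ge1}2^{-lp}\sqrt{\min(2^{ld},H)}.$$
The sum is always at most $C\sqrt H$. For $H\ge1$, splitting it at $2^{ld}=H$ and using $d>2p$ bounds it by $CH^{1/2-p/d}$. ∎

### A.3. Proof of Theorem 3.1 (Oracle inequality)

Rounding moves each measure by at most $\sqrt d/(nJ)$ in $W_p$, and $\mathfrak b(\mathbb Q)\ge(nJ)^{-p/d}$. In bounding the loss for the latent measures, we may therefore assume that they are supported on $\mathcal X_*$. Values $K>J$ can be ignored, since they give a term larger than $n^{-p/d}$.

Fix $K\le J$ and centres $c_1,\dots,c_K$ attaining $e_K(\mathbb Q)$, which exist by compactness. Let $z_j$ be the index of a centre nearest to $\mu_j$. Let $J_k$ be the size of class $k$, and $\bar\mu_k$ the average of its latent measures. By convexity,
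$$J_k\,W_p^p(\bar\mu_k,c_k)\le\sum_{j:z_j=k}W_p^p(\mu_j,c_k).$$
Passing from $\nu_j^z$ to $\mu_j$ through $\bar\mu_{z_j}$ and $c_{z_j}$ thus gives $\ell(\boldsymbol\nu^z,\boldsymbol\mu)\le C(E_1+E_2)$, where
$$E_1=\frac1J\sum_j\min_kW_p^p(\mu_j,c_k),\qquad E_2=\frac1J\sum_k\Big\|\sum_{j:z_j=k}(\hat\mu_j^{(1)}-\mu_j)\Big\|_{\mathcal G},$$
and $\hat\mu_j^{(1)}$ is the first-batch empirical measure. We have $\mathbb EE_1=e_K(\mathbb Q)$. Conditionally on $\boldsymbol\mu$, (2.2) and concavity give
$$\mathbb E[E_2\mid\boldsymbol\mu]\le\frac{Cn^{-p/d}}J\sum_kJ_k^{1-p/d}\le C\Big(\frac K{nJ}\Big)^{p/d}.$$

Apply Lemma 3.3 to steps 2 and 3, each time conditionally on $\boldsymbol\mu$ and the earlier batches. Writing $E_3$ and $E_4$ for the two values of $\xi$, we obtain
$$\ell(\boldsymbol\mu^\star,\boldsymbol\mu)\le C(E_1+E_2+E_3+E_4).$$
In step 2 we have $H=\log K$, so the conditional mean of $E_3$ is at most $C(\log K)^{1/2-p/d}n^{-1/2}$. In step 3 we have $H=J^{-1}\log(J+1)$, so the conditional mean of $E_4$ is at most
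$$C\sqrt{\log(J+1)/(nJ)}\le C(nJ)^{-p/d}.$$

Comparison with the unpooled vector in step 3 also gives $\ell(\boldsymbol\mu^\star,\boldsymbol\mu)\le C(E_2'+E_4)$. Here $E_2'$ is $E_2$ for the partition into singletons, and has conditional mean at most $Cn^{-p/d}$. This proves the first inequality. The second follows from $\mathbb W_p^p(\mathbb Q^\star,\tilde{\mathbb Q}_J)\le J^{-1}\sum_jW_p^p(\mu_j^\star,\mu_j)$.

Under the conditioning used above, each of $E_1,\dots,E_4$, $E_2'$ and $\mathbb W_p^p(\tilde{\mathbb Q}_J,\mathbb Q)$ is a function of $J$ independent arguments. Changing one argument changes its value by at most $C/J$. By McDiarmid's inequality, each exceeds its conditional mean by more than $C\sqrt{u/J}$ with probability at most $e^{-u}$. At most five of these variables enter the bound, which proves (3.1). ∎

### A.4. Upper bounds in Theorems 3.4 and 4.1

Let $\varepsilon=\max\{(nJ)^{-1/(s+d)},n^{-1/(2p)}\}$ and $K=\lfloor A\varepsilon^{-s}\rfloor$. For $\mathbb Q\in\mathcal D_s(A)$,
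$$e_K(\mathbb Q)\le\varepsilon^p,\qquad K/(nJ)\le A\varepsilon^d,\qquad\log K\le C\log n.$$
Therefore
$$\mathfrak b(\mathbb Q)^{1/p}\le C\min\{n^{-1/d},(nJ)^{-1/(s+d)}+\tau_n\}.\tag{A.1}$$
Both upper bounds follow from Theorem 3.1 and (2.3), for all $J$ and $n$. ∎

## Appendix B. Lower bounds (Sections 3 and 4)

### B.1. A family of measures

We may take $A$ to be as large a constant as we wish. Indeed, contracting the cube by a factor $\lambda$ with $A(\lambda\sqrt d)^s\le1$ maps $\mathcal D_s(A)$ into $\mathcal D_s(1)$ and multiplies distances by $\lambda$. Projecting an estimator onto the smaller cube does not increase its loss.

For $m\ge1$, choose $2m$ points $x_{i,\pm}$ of a regular grid, at mutual distances at least $cm^{-1/d}$ and with $|x_{i,+}-x_{i,-}|\le Cm^{-1/d}$. For $0<\gamma\le1$ and $\omega\in[-1,1]^m$, put
$$\mu_\omega=\frac1{2m}\sum_{i=1}^m\big[(1+\gamma\omega_i)\delta_{x_{i,+}}+(1-\gamma\omega_i)\delta_{x_{i,-}}\big],\qquad\rho^p=\gamma m^{-p/d}.$$
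Moving mass within pairs gives an upper bound on the transport cost, and separation of the points gives a lower bound. Together,
$$W_p^p(\mu_\omega,\mu_{\omega'})\asymp\rho^p\,\|\omega-\omega'\|_1/m.\tag{B.1}$$
The family has diameter at most $C\rho$. Hence any law on at most $\rho^{-s}$ of its members belongs to $\mathcal D_s(A)$.

We use Le Cam's two-point bound [Tsy09, Chapter 2]: if two populations in the class are at distance $\Delta$, and the laws of their data are at total variation distance at most $1/2$, then $R^{\rm pop}_{J,n}\ge c\Delta$. Giving weights $1/2\pm c/\sqrt J$ to two fixed distinct measures, in the two possible orders, shows that
$$R^{\rm pop}_{J,n}\ge cJ^{-1/(2p)}.\tag{B.2}$$

### B.2. The number of groups and the total sample size

Take $\gamma=1$ and $K=\lfloor m^{s/d}\rfloor=\lfloor\rho^{-s}\rfloor$. Draw $K$ independent uniform words $\omega^k\in\{\pm1\}^m$, and let $\mathbb Q=K^{-1}\sum_k\delta_{\mu_{\omega^k}}$. Reveal to the statistician the index of the word used by each group.

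Each observation displays one bit of one word. Given this information, the bits not displayed are independent and uniform. Resample them to obtain conditionally independent copies $\mathbb Q'$ and $\mu_j'$. By the triangle inequality,
$$(2R^{\rm pop}_{J,n})^p\ge\mathbb E\,\mathbb W_p^p(\mathbb Q,\mathbb Q'),\qquad(2R^{\rm lat}_{J,n})^p\ge\mathbb E\,W_p^p(\mu_1,\mu_1').$$

For the population, take $m=\lceil C_1\min\{J^{d/s},(nJ)^{d/(s+d)}\}\rceil$ with $C_1$ large. At most $J\min(m,n)\le Km/4$ bits are displayed, so at least $K/2$ words have at least $m/2$ hidden bits. By Hoeffding's inequality, each such word lies within Hamming distance $m/8$ of some word of $\mathbb Q'$ with probability at most $Ke^{-m/16}\le1/2$. Thus $\mathbb E\,\mathbb W_p^p(\mathbb Q,\mathbb Q')\ge c\rho^p$ by (B.1). With (B.2), this proves
$$R^{\rm pop}_{J,n}\ge c\,r_{J,n}\qquad\text{for all }J,n.\tag{B.3}$$

For the latent measures, take $m=\lceil C_1\max\{n,(nJ)^{d/(s+d)}\}\rceil$. The expected number of displayed bits in the word of group $1$ is at most $n+nJ/K\le m/2$. Its two copies therefore differ in at least $m/4$ places on average, and
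$$R^{\rm lat}_{J,n}\ge c\min\{n^{-1/d},(nJ)^{-1/(s+d)}\}.\tag{B.4}$$

### B.3. The group size: lower bounds in Theorems 3.4 and 4.1

Both risks are non-increasing in $n$, so we may assume that $n$ is large. For a small constant $\eta>0$, take
$$m=\Big\lfloor\frac s{4p}\log_2n\Big\rfloor,\qquad\gamma=\eta\sqrt{m/n}.$$
Then $\rho\asymp\tau_n$ and $\rho^p\le n^{-1/4}$, so $2^m\le\rho^{-s}$. Every law on $\{\mu_\omega:\omega\in\{\pm1\}^m\}$ thus lies in $\mathcal D_s(A)$.

*Latent measures.* Let $\mathbb Q$ be uniform on this family. The other groups are then independent of group $j$ and its word. For words differing in one place, the Kullback–Leibler divergence between the $n$-samples is at most $Cn\gamma^2/m=C\eta^2$. Replacing an estimator by the nearest $\mu_\omega$ at most doubles its error. Assouad's lemma [Tsy09, Theorem 2.12], whose proof bounds the average Hamming risk over the cube, and (B.1) give $R^{\rm lat}_{J,n}\ge c\tau_n$. Together with (B.4), this completes Theorem 3.4.

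*Population.* Suppose that two laws $\pi_0,\pi_1$ on $[-1,1]^m$ agree on polynomials of degree less than $k$. Put $P_a=\int\mu_\omega^{\otimes n}\,\pi_a(d\omega)$ and $\Delta=\pi_0-\pi_1$. Apply Cauchy–Schwarz relative to $n$ uniform draws from the $2m$ points, and expand the power:
$$\mathrm{TV}(P_0,P_1)^2\le\frac14\iint\Big(1+\frac{\gamma^2\,\omega\cdot\omega'}m\Big)^n\Delta(d\omega)\Delta(d\omega')\le\sum_{r=k}^n\Big(\frac{en\gamma^2}k\Big)^r.\tag{B.5}$$

Identify $\{\pm1\}^m$ with $\mathbb F_2^m$. A Hamming ball of radius $m/10$ has at most $2^{0.47m}$ points. Take a linear code that is maximal subject to having minimum distance greater than $m/10$. Such balls around its words cover the cube, so its dimension is at least $0.53m$. Its dual $\Gamma$ has at most $2^{0.47m}$ words. Hence some vector, and with it a whole coset $\Gamma'$, is at distance greater than $m/10$ from $\Gamma$.

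Let $\pi_0$ and $\pi_1$ be uniform on $\Gamma$ and $\Gamma'$. By (B.1), the corresponding populations are at distance at least $c\tau_n$. Every non-constant character of degree at most $m/10$ has mean zero under both laws. Thus (B.5) gives
$$\mathrm{TV}(P_0,P_1)^2\le2(10e\eta^2)^{m/10}.$$
For $\eta$ small in terms of $B,s,p$, this makes $\mathrm{TV}(P_0,P_1)\le n^{-B}/2\le1/(2J)$. Le Cam's bound and (B.3) complete Theorem 4.1. ∎

### B.4. Lower bound in Theorem 4.2

This is the moment matching argument of [TKV17, VKVK19]. Take $m=1$. The family $\{\mu_\omega:\omega\in[-1,1]\}$ has covering numbers at most $C\varepsilon^{-p}$, so all laws on it lie in $\mathcal D_s(A)$ when $s\ge p$.

For $k\ge3$, let $\pi_0$ and $\pi_1$ be the laws of $\cos(\pi a/k)$, with $a$ uniform on the even and on the odd residues modulo $2k$ respectively. They agree on polynomials of degree less than $k$. If $\vartheta,\vartheta'\in[0,\pi]$ differ by at least $\pi/k$, then $|\cos\vartheta-\cos\vartheta'|\ge k^{-1}\sin\vartheta$. Since $\sin^2\vartheta$ has mean $1/2$, the two populations satisfy $\mathbb W_p^p\ge c\gamma/k$.

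If $k=\lceil2\log J\rceil+3$ is at most $n$, take $\gamma^2=k/(e^2n)$. Then (B.5) gives $\mathrm{TV}(P_0,P_1)\le1/(2J)$. Otherwise take $k=n+1$ and $\gamma=1$, so that $P_0=P_1$. In both cases $\gamma/k\ge c/\sqrt{nL}$. Le Cam's bound and (B.3) give the result. ∎

## Appendix C. The smoothing inequality (Section 4)

### C.1. Proof of Lemma 4.5 (Detecting a large coordinate)

Let $r=\lceil\log_2M\rceil$, and put
$$k=\lceil C_2Dr^2\rceil,\qquad\delta=e^{-C_1kr^2},\qquad R=64k^2.$$
The large universal constant $C_1$ is chosen first and $C_2$ afterwards. For $-1\le j\le r$, let $t_j=\frac13+\frac{j+1}{3(r+1)}$.

*Two univariate polynomials.* With $N=\lceil18(r+1)^2\log(1/\delta)\rceil$, define
$$\varphi_j(y)=\Pr\big(\mathrm{Bin}(N,y)\ge N(t_{j-1}+t_j)/2\big),\qquad0\le j\le r.$$
This polynomial maps $[0,1]$ to itself, is $N$-Lipschitz there, and has weight at most $3^N$. By Hoeffding's inequality, $\varphi_j\le\delta$ on $[0,t_{j-1}]$ and $\varphi_j\ge1-\delta$ on $[t_j,1]$. Note that $N\le1/\delta$.

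Let $T_k$ be the Chebyshev polynomial, $\alpha=1-\cos(\pi/(2k))\le2/k^2$, and $\chi(z)=T_k(1-\alpha z)^2$. Then $\chi(0)=1$ and $\chi(1)=0$. On $[0,k^2]$ we have $0\le\chi\le1$ and $|\chi'|\le4$. On $[0,2M]$ we have $0\le\chi\le(8M)^{2k}$.

*The random polynomial.* For each $0\le j\le r$, draw $R$ independent blocks $I_{j,u}$, each consisting of $2^j$ independent uniform indices from $\{1,\dots,M\}$. Set
$$z_{j,u}(y)=\sum_{i\in I_{j,u}}\varphi_j(y_i),\qquad\Phi(y)=\prod_{j=0}^r\prod_{u=1}^R\chi\big(z_{j,u}(y)\big).$$
The degree and log-weight of $\Phi$ are polynomial in $D$ and $r$. If $\max_iy_i\le1/3$, then every $z_{j,u}(y)\le2M\delta$, so $\Phi(y)\ge1-8M\delta(r+1)R\ge1-1/M$.

*One piece of a cover.* Cover $Y$ by at most $(2/\delta^2)^D$ subsets of diameter at most $\delta^2$. Fix one piece and a point $y$ in it. Each function $y'\mapsto\varphi_j(y'_i)$ varies by at most $\delta$ over the piece. Put
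$$a_j=2^jM^{-1}\#\{i:y_i>t_j\},\qquad-1\le j\le r.$$
In a block of level $j$, call an index *live* if $y_i>t_{j-1}$ and *full* if $y_i>t_j$. The expected numbers of live and full indices are $2a_{j-1}$ and $a_j$. Throughout the piece, an index that is not live contributes at most $2\delta$ to $z_{j,u}$, and a full index contributes at least $1-2\delta$.

*Case 1: $a_j<1/4$ for all $0\le j\le r$.* Since $a_{-1}\le1/2$, each block has at most one live index on average. It has $k^2$ or more with probability at most $1/(k^2)!\le e^{-k^2}$. Outside an event of probability $(r+1)Re^{-k^2}$, all the $z_{j,u}$ are at most $k^2-1+4M\delta\le k^2$ on the piece. Then $0\le\Phi\le1$ there.

*Case 2: there is a first $j\ge0$ with $a_j\ge1/4$.* A block of this level has one full index and no other live index with probability
$$a_j\,(1-2^{1-j}a_{j-1})^{2^j-1}\ge1/8,$$
where the second factor equals $1$ if $j=0$. By Chernoff's bound, at least $R/16$ blocks have this property, except with probability $e^{-R/64}=e^{-k^2}$. For these blocks $|z_{j,u}-1|\le4M\delta$ on the piece, so $\chi(z_{j,u})\le16M\delta$. For $C_1$ large, it follows that on the piece
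$$0\le\Phi\le\big[(16M\delta)^{1/16}(8M)^{2k(r+1)}\big]^R\le1/M.$$

If some point of the piece has a coordinate of at least $3/4$, then $\max_iy_i>2/3=t_r$. Hence $a_r\ge1$, and we are in Case 2.

The probability of failure on some piece is at most $(2/\delta^2)^D(r+1)Re^{-k^2}$. Since $\log(1/\delta)=C_1kr^2$ and $k\ge C_2Dr^2$, this is less than one for $C_2$ large. ∎

### C.2. Proof of Theorem 4.4 (Smoothing inequality)

Call a quantity *moderate* if it is at most a universal power of $D+\log(1/\varepsilon)$. The image of a $D$-thin set under a $G$-Lipschitz map, with $G\ge1$, is $D(1+\log_2G)$-thin.

Let $S$ be the thin set, and let $F:S\to[0,2]$ be $1$-Lipschitz. By Kantorovich–Rubinstein duality, it suffices to approximate $F$ within $C\varepsilon$ on $S$ by a finite sum $\sum_ab_ae^{\mathrm ig_a}$, with $g_a\in(\Lambda/\varepsilon)\mathcal B$ and $\sum_a|b_a|\le e^\Lambda$.

*Affine functions.* Take an $\varepsilon$-net $x_1,\dots,x_M$ in $S$ with $M=\lfloor(2/\varepsilon)^D\rfloor$, allowing repetitions. Choose $g_{kl}\in\mathcal B$ with $g_{kl}(x_l-x_k)=\|x_l-x_k\|$. For $x\in S$,
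$$\|x-x_k\|-2\varepsilon\le\max_lg_{kl}(x-x_k)\le\|x-x_k\|.$$
Hence the functions $u_{kl}(x)=F(x_k)+g_{kl}(x-x_k)$ satisfy
$$\big|\min_k\max_lu_{kl}-F\big|\le2\varepsilon\quad\text{on }S.\tag{C.1}$$

*Thresholds.* Let $\psi$ be a Fejér mean, of order $\lceil C/\varepsilon\rceil$, of the $12$-periodic extension of the indicator of $[\varepsilon/2,6]$. Then $0\le\psi\le1$, with $\psi\le1/3$ on $[-4,0]$ and $\psi\ge3/4$ on $[\varepsilon,4]$. Its Lipschitz constant and the sum of the moduli of its coefficients are at most $C/\varepsilon$.

Fix $t\in[0,2]$. For each $k$, the image of $S$ under $x\mapsto(\psi(u_{kl}(x)-t))_{l\le M}$ is thin with a moderate parameter. Composing this map with the polynomial of Lemma 4.5 gives $w_k:S\to[0,1]$ such that
$$w_k\ge1-1/M\ \text{ if }\max_lu_{kl}\le t,\qquad w_k\le1/M\ \text{ if }\max_lu_{kl}\ge t+\varepsilon.$$

The Lipschitz constant of a polynomial on the unit cube is at most its degree times its weight. The image of $S$ under $(w_k)_{k\le M}$ is therefore again thin with a moderate parameter. Apply Lemma 4.5 to this image. By (C.1) and $1/M\le\varepsilon$, we obtain $v_t:S\to[0,1]$ with
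$$v_t\ge1-\varepsilon\ \text{ if }F\ge t+3\varepsilon,\qquad v_t\le\varepsilon\ \text{ if }F\le t-2\varepsilon.$$

It follows that $\varepsilon\sum_{t\in\varepsilon\mathbb Z\cap[0,2]}v_t$ is within $C\varepsilon$ of $F$ on $S$. This function is a polynomial of moderate degree and moderate log-weight in the functions $\psi(u_{kl}-t)$. Under multiplication, frequencies add, and sums of moduli of coefficients are submultiplicative. Since $\mathcal B$ is convex and symmetric, expanding the polynomial gives the required form. ∎

### C.3. Estimating the characteristic functional

Let $t=n/8$, and let $g$ be a measurable function with $\|g\|_\infty\le\Omega\le t$. For one group $X=(X_1,\dots,X_n)$, define
$$\Psi_g(X)=e^{-t}\sum_{k=0}^n\frac1{k!}\prod_{i=1}^k\big(t+\mathrm ig(X_i)\big).$$
Given $\mu$, its mean is the truncated exponential series $e^{-t}\sum_{k\le n}(t+\mathrm i\int g\,d\mu)^k/k!$. Therefore
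$$\Big|\mathbb E[\Psi_g\mid\mu]-e^{\mathrm i\int g\,d\mu}\Big|\le\sum_{k>n}\frac{(\sqrt2\,t)^k}{k!}\le2^{-n}.\tag{C.2}$$
Each factor has modulus at most $\sqrt{t^2+\Omega^2}\le t+\Omega^2/(2t)$. Thus, with $V=e^{4\Omega^2/n}$ and for any second such function $g'$,
$$|\Psi_g|\le V,\qquad|\Psi_g-\Psi_{g'}|\le V\|g-g'\|_\infty.\tag{C.3}$$

### C.4. Proof of Corollary 4.6 (Identifiability)

Let $\mathcal B$ consist of integration against measurable functions bounded by one. By (C.2), the two characteristic functionals differ by at most $2^{1-n}$ on $(n/8)\mathcal B$. Put $\varepsilon=8(D+\log n)^{C_\star}/n$. The claim is trivial if $\varepsilon>1/4$. Otherwise $\Lambda\le\varepsilon n/8\le n/32$, and Theorem 4.4 gives the bound $C_\star\varepsilon+e^{n/32}2^{1-n}\le C\varepsilon$. ∎

### C.5. Upper bound in Theorem 4.2

We may assume that $n$ is large. Put $C_1=C_\star+1$. If $L\le(\log n)^{C_1+1}$, use $\mathbb Q^\star$. Appendix A.4 then gives the result, because $\tau_n\le(\log n)^C(nL)^{-1/(2p)}$.

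Suppose now that $L>(\log n)^{C_1+1}$. Let $\mathcal B$ be the set of $1$-Lipschitz functions on $\mathcal X$ that are bounded by one, acting on signed measures by integration. On probability measures, the associated norm satisfies
$$d^{-p/2}\,W_p^p(\mu,\nu)\le\|\mu-\nu\|\le W_p(\mu,\nu).\tag{C.4}$$
Choose $\Omega=c\sqrt{nL}$, with $c=c(d)$ so small that $\Omega\le n/8$ and $V\le J^{1/(2d+4)}$. With $X_j$ denoting the $j$-th group, define
$$\mathcal E(\mathbb P)=\sup_{g\in\Omega\mathcal B}\Big|\frac1J\sum_j\Psi_g(X_j)-\int e^{\mathrm i\int g\,d\mu}\,\mathbb P(d\mu)\Big|.$$

The class $\mathcal B$ has an $\eta$-net in the supremum norm of log-cardinality at most $C\eta^{-d}$ [VW96, Theorem 2.7.1]. Take $\eta=J^{-1/(d+2)}$. Then (C.2), (C.3) and Hoeffding's inequality give
$$\mathbb E\,\mathcal E(\mathbb Q)\le2^{-n}+CV\big(\Omega\eta+\sqrt{\eta^{-d}/J}\big)\le Cne^{-L/(2d+4)}.$$

Let $\mathbb Q^\dagger$ minimise $\mathcal E$, to within $2^{-n}$, over laws with $(\log n)$-thin support. Choosing it from a countable dense subset of this class makes it measurable. Any $\mathbb Q\in\mathcal D_s(A)$ has $(s+\log_2A+1)$-thin support, so it belongs to the class for large $n$.

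The characteristic functionals of $\mathbb Q^\dagger$ and $\mathbb Q$ thus differ by at most $2\mathcal E(\mathbb Q)+2^{-n}$ on $\Omega\mathcal B$. The union of their supports is $(1+\log n)$-thin. Apply Theorem 4.4 with $\varepsilon=(\log n)^{C_1}/\Omega\in[1/n,1/4]$, for which $\Lambda\le(\log n)^{C_1}$. By (C.4),
$$\mathbb E\,\mathbb W_p^p(\mathbb Q^\dagger,\mathbb Q)\le C\varepsilon+Cn\exp\Big((\log n)^{C_1}-\frac L{2d+4}\Big)\le\frac{C(\log n)^{C_1}}{\sqrt{nL}}.\qquad∎$$

## Appendix D. Bayesian analysis (Section 5)

### D.1. Proof of Theorem 5.1 (Hierarchical posterior contraction)

Let $\beta=1/J$ and $r_t=(2^tJ^{-1/2})^{1/p}$. Let $T\le C\log J$ be the first positive integer with $r_T\ge\sqrt d$. Write $Y$ for the rounded data, which take finitely many values. The estimator $\mathbb Q^\star$ is a function of $Y$.

*A finite model.* Replacing each latent measure by its histogram on $\mathcal Q_{l_*}$ preserves the law of $Y$ and moves $\mathbb Q$ by at most $\sqrt d/(nJ)$. The laws on histograms form a compact set, on which the law of $Y$ depends continuously. The finitely supported laws on strictly positive histograms are dense in it.

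Hence there is a finite set $\Theta$ of the latter laws with the following property. Every $\mathbb Q$ has some $\theta\in\Theta$ such that
$$\mathbb W_p(\mathbb Q,\theta)\le\frac{2\sqrt d}{nJ},\qquad\mathrm{TV}(P_{\mathbb Q},P_\theta)\le\frac{\beta^T}2,\tag{D.1}$$
where $P_\theta$ denotes the law of $Y$. All the probabilities $P_\theta(y)$ are positive, and posteriors on $\Theta$ depend on the data only through $Y$.

*Levels of accuracy.* For $1\le t\le T$, let
$$\Theta_t=\big\{\theta\in\Theta:P_\theta\big(\mathbb W_p(\mathbb Q^\star,\theta)>r_t\big)\le\beta^T\big\}.$$
Then $\Theta_T=\Theta$, and we omit any empty levels. Given priors $\pi_t$ on $\Theta_t$, put $\mathcal H\propto\sum_t\beta^t\pi_t$ and
$$U_t(\theta)=\mathbb E_\theta\,\mathcal H\big(\{\theta':\mathbb W_p(\theta',\theta)>2r_t\}\mid Y\big).$$

If $\theta$ and $\theta'$ are more than $2r_t$ apart, one of them is more than $r_t$ from $\mathbb Q^\star(Y)$. With the unnormalised weights $\beta^u$, the denominator in Bayes' formula is at least $\beta^t\int P_\theta(Y)\,\pi_t(d\theta)$. Therefore
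$$\int U_t\,d\pi_t\le\beta^T+\sum_u\beta^{u-t}\int P_{\theta'}\big(\mathbb W_p(\mathbb Q^\star,\theta')>r_t\big)\,\pi_u(d\theta')\le\beta^T+\sum_{u\le t}\beta^{u-t+T}+\sum_{u>t}\beta^{u-t}\le5\beta.$$

This bound holds for every choice of $(\pi_t)$, and each $U_t(\theta)$ depends continuously on that choice. By Kakutani's fixed point theorem, there is a choice for which every $\pi_t$ is supported on the maximisers of $U_t$ over $\Theta_t$. For the resulting hyperprior,
$$U_t(\theta)\le5/J\qquad\text{for all }t\text{ and all }\theta\in\Theta_t.\tag{D.2}$$

*An arbitrary truth.* Given $\mathbb Q$, choose $\theta$ as in (D.1). Apply (3.1) with $u=\log(10J^T)\le C\log^2J$. Together with (D.1), it shows that $\theta\in\Theta_t$ for some $t\le T$ with
$$r_t^p\le C\big(S_J(\mathbb Q)+\mathfrak b(\mathbb Q)+J^{-1/2}\log J\big).$$
By (D.1) and (D.2), the expected posterior mass under $\mathbb Q$ outside the ball of radius $2r_t$ about $\theta$ is at most $6/J$. Since $\mathbb W_p\le\sqrt d$, the stated inequality follows.

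Consistency follows from $S_J(\mathbb Q)\to0$ and $\mathfrak b(\mathbb Q)\le n^{-p/d}$. For $s>2p$ we have $J^{-1/2}\log J\le CJ^{-p/s}$, so (2.3) and (A.1) give the rate of Theorem 4.1. ∎
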